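# Interval Observers that Learn Unknown Lipschitz Dynamics from a Single Input-Modulated Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bounded nonlinear systems whose unknown inputs are generated by an unknown map with a known Lipschitz bound, and ask when guaranteed intervals for the state and the map shrink to the truth. We show that one sensor can be enough, whatever the number of unknown inputs and the Lipschitz bound. We assume a probing condition that holds for an open and dense set of smooth scalar output maps depending on a known input. Under it, we construct an observer that is always correct and, in fixed dimension, runs in polynomial time. If the known input is completely equidistributed and there is no noise, the model intervals converge to the true map on the persistently visited region. The time-averaged state width also tends to zero if the trajectory spends almost all its time in the interior of that region, and this proviso cannot be dropped. For independent uniform inputs and non-anticipating noise of size $\sigma$, the model is learned at a polynomial rate, down to a noise floor. In that setting the tightest observer, for which we claim no efficient implementation, has state and model errors at most $k^{o(1)}(\rho_k+\sigma)$ with high probability, where $\rho_k$ is the covering radius of the first $k$ regressors. For the model, this matches up to the factor $k^{o(1)}$ a lower bound that holds even when the whole state is measured exactly.

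## I. Introduction

*Motivation.* Interval observers return bounds that are guaranteed to contain the state. Khajenejad, Jin and Yong [1] applied them to systems whose unknown input is generated by an unknown Lipschitz map $h$, and proposed learning bounds on $h$ from the observer's own estimates. This raises two questions.

First, do the bounds converge to $h$? The scheme is circular, since a good model requires good state estimates and conversely. Second, what is gained by assuming that the unknown input has dynamics? In a linear system, an arbitrary input with $p$ components cannot be reconstructed from fewer than $p$ outputs. For a large Lipschitz bound the input may be chaotic, so it is not clear that the assumption removes this barrier.

*Literature review.* The observer of [1] is correct, its model bounds improve monotonically, and its widths are bounded under a sufficient condition. Later work treats attack policies [2] and synthesizes gains for input-to-state stability [3]. Neither [1] nor [3] shows that the model widths tend to zero.

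Observers for arbitrary unknown inputs rely on rank conditions [4], [5]. For a linear time-invariant system with unmodeled dynamics in every state equation, Aswani et al. [6] show that joint observability requires an output matrix of full column rank. Set membership identification bounds a Lipschitz map from measured regressors [7], and has convergence rates for parametric models with measured states [8]. A recent set-based estimator for unknown dynamics inverts the sensing map, so it does not separate states with equal readings [9].

Delay embedding theorems need only one generic output [10]–[13], but when the dynamics are unknown they recover the state only up to an unknown change of coordinates. Generic identifiability theorems [14], [15] concern finitely many parameters. Universal compressed sensing [16] recovers a stationary source with an unknown law from random projections of long blocks, with the source independent of the projections. To our knowledge, no earlier result gives convergent hard bounds on a possibly chaotic nonparametric model, in the physical coordinates, with fewer sensors than unknown inputs.

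*Contributions.* We introduce a probing condition on the known part of the system and show that a generic input-dependent scalar sensor satisfies it (Proposition 2). Under this condition we prove the following for bounded trajectories and every known Lipschitz bound.

1. A polynomial-time observer is correct for every input and all admissible noise (Theorem 1).
2. With a completely equidistributed input and no noise, it learns $h$ exactly on the persistently visited region. This holds for every $h$ and initial state, even if they are chosen with knowledge of the entire input. With random inputs and non-anticipating noise, it learns at a polynomial rate down to a noise floor (Theorem 2).
3. In the same noise-free setting, its mean state width tends to zero if the trajectory stays mostly in the interior of that region (Theorem 3).
4. With random inputs and non-anticipating noise, the tightest observer learns the model from one sensor almost as accurately as from exact measurements of the whole state (Theorem 4).

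The circularity is broken by a counting argument. At any resolution, a Lipschitz system branches in boundedly many ways per step, so it cannot keep anticipating a rich input. This lets the observer bound *how many* of its tentative estimates are wrong, without knowing $h$ or which ones they are.

Several ingredients have precedents. Pooling times with similar observations is used for denoising in [17], and intersections that tolerate a given number of outliers appear in [18]. The inability of finite automata to predict normal sequences is classical [19]. Time-varying system matrices are used to expose attacks in [20].

## II. Preliminaries

*Notation.* $\|\cdot\|$ is the maximum norm, $\|\cdot\|_\infty$ is the supremum norm of a function, and $\mathrm{vol}$ is Lebesgue measure. Vector inequalities, minima and maxima are componentwise. The width of an interval $[\underline a,\overline a]$ is $\|\overline a-\underline a\|$.

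A *scale* is a number $\epsilon\in\{1,\frac12,\frac14,\dots\}$. An *$\epsilon$-cube* is a product of intervals $[j\epsilon,(j+1)\epsilon)$, $j\in\mathbb Z$; inside a unit cube the last interval is closed. The center of the $\epsilon$-cube containing $a$ is $[a]_\epsilon$. The upper and lower densities of $\mathcal A\subset\mathbb N$ are the upper and lower limits of $|\mathcal A\cap[0,k)|/k$.

**Definition 1** (Complete Equidistribution). A sequence $u_t\in[0,1]^m$ is *completely equidistributed* if, for every $R$ and every scale $\epsilon$, the strings $(u_t,\dots,u_{t+R-1})$ fall in each $\epsilon$-cube of $[0,1]^{mR}$ with density $\epsilon^{mR}$.

Independent uniform samples have this property almost surely, and explicit deterministic examples exist [21].

**Proposition 1** (Sublevel Sets [22]). For each $i\ge1$ there is a constant $C_i$ such that, if $\chi$ is $C^i$ on an interval and $|\chi^{(i)}|\ge\lambda>0$ there, then $\mathrm{vol}\{|\chi|\le\tau\}\le C_i(\tau/\lambda)^{1/i}$ for all $\tau>0$.

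## III. Problem Formulation

***System Assumptions.*** Consider
$$
\begin{aligned}
x_{k+1}&=f(z_k,u_k)+w^x_k,\\
d_{k+1}&=h(\zeta_k)+w^d_k,\qquad \zeta_k=\phi(z_k,u_k),\\
y_k&=g(z_k,u_k)+v_k.
\end{aligned}\tag{1}
$$
Here $x_k\in\mathbb R^n$ is the state, $d_k\in\mathbb R^p$ is the unknown input, and $z_k=(x_k,d_k)$ has dimension $N=n+p$. The known input is $u_k\in\mathcal U=[0,1]^m$ and the output is $y_k\in\mathbb R^l$. The known map $\phi$ selects the $D\ge1$ coordinates of $(z,u)$, possibly all of them, on which $h$ may depend. We call $\zeta_k\in\Omega=[0,1]^D$ the *regressor*. The case $n=0$, in which the dynamics are entirely unknown, is allowed.

**Assumption 1.** For all $k$, $z_k\in\mathcal Z=[0,1]^N$ and $\|w^x_k\|,\|w^d_k\|,\|v_k\|\le\sigma$, with $\sigma\in[0,1]$ known. The maps $f,g$ are known and $L$-Lipschitz on $\mathcal Z\times\mathcal U$, with $L\ge1$ known. The unknown $h$ belongs to the class $\mathcal H$ of $L$-Lipschitz maps $\Omega\to[0,1]^p$.

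Noise that enters Lipschitz maps non-additively, as in [1], reduces to this form by fixing it at a nominal value and enlarging $\sigma$.

**Assumption 2** (Probing). There are a coordinate projection $\pi$ of $\mathcal Z$ and known constants $c\ge1$, $\alpha\in(0,1]$, $s\in\{0,1,\dots\}$ such that:

(i) If $\pi z\ne\pi z'$, then for all $\tau>0$,
$$\mathrm{vol}\{u\in\mathcal U:\|g(z,u)-g(z',u)\|\le\tau\|\pi z-\pi z'\|\}\le c\tau^\alpha .$$

(ii) Suppose $z_0,\dots,z_s$ and $z'_0,\dots,z'_s$ in $\mathcal Z$ both satisfy $x_{j+1}=f(z_j,u_j)$ up to an error $\delta$, for the same inputs. If $\|g(z_j,u_j)-g(z'_j,u_j)\|\le\delta$ for $j<s$ and $\|\pi z_j-\pi z'_j\|\le\delta$ for $j\le s$, then $\|z_s-z'_s\|\le c\delta$.

Part (i) says that two given states with different probed coordinates read differently for most input values. A single reading need not determine any coordinate. Part (ii) says that the other coordinates are observable once the probed ones are given. It holds trivially when $\pi$ is the identity and $s=0$. Neither part involves $h$.

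**Proposition 2** (One Sensor Suffices for Probing). Let $l=1$.

(i) Let $\mu=2N+m$. For every $g$ in an open and dense subset of $C^{\mu+2}(\mathcal Z\times\mathcal U)$, and every $f$, Assumption 2 holds with $\pi=\mathrm{id}$, $s=0$ and $\alpha=1/\mu$.

(ii) Let $m=1$, $f=Ax+Gd+f_0(u)$ and $g=Hx+\sum_{i=1}^pu^id_i$, with $(A,H)$ observable. Then Assumption 2 holds with $\pi z=d$, $s=n$ and $\alpha=1/p$.

**Remark 1.** The modulation can come from the plant. If a fixed sensor measures the first coordinate of $x$, its next reading is $f_1(z_k,u_k)$ up to an error $2\sigma$. Using that reading as $y_k$ makes Proposition 2(i) applicable to generic $f_1$.

An observer maps the data $(u_t,y_t)_{t<k}$ to an interval $\mathcal I_k$ and functions $\underline h_k,\overline h_k$. It is *correct* if $z_k\in\mathcal I_k$ and $\underline h_k\le h\le\overline h_k$ on $\Omega$, for all $k$ and every $h$ and trajectory allowed by Assumption 1. Let $\Delta^z_k$ be the width of $\mathcal I_k$, and put
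$$\Delta^h_k(\zeta)=\|\overline h_k(\zeta)-\underline h_k(\zeta)\|,\qquad W^h_k=\frac1k\sum_{t<k}\Delta^h_k(\zeta_t),\qquad W^z_k=\frac1k\sum_{t<k}\Delta^z_t .$$

**Problem 1.** Design a correct observer whose mean widths $W^h_k$ and $W^z_k$ tend to zero in the absence of noise, and determine how much accuracy is lost relative to measuring all of $z_k$.

## IV. Pooled State and Model Interval Observers

Assumptions 1 and 2 hold throughout this section. The symbols $C$ and $k_0$ denote constants that may change between occurrences. They depend only on the dimensions, on $L,c,\alpha,s$, and on the exponents $\gamma,\kappa$ introduced below.

### A. Blind Input Strings

Write $F_h=(f,h\circ\phi)$. For given inputs, a *$\delta$-path of $h$* is a sequence in $\mathcal Z$ with $\|z_{j+1}-F_h(z_j,u_j)\|\le\delta$.

**Definition 2** (Blind String). A string $(u_0,\dots,u_{r-1})$ is *$(\delta,\eta)$-blind for $h$* if there are two $\delta$-paths of $h$ with $\|g(z_j,u_j)-g(z'_j,u_j)\|\le\delta$ for all $j<r$ and $\|z_r-z'_r\|>\eta$.

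The next two lemmas show that blind strings are rare, with a bound that does not depend on $h$.

**Lemma 1** (Bounded Branching). Let $\mathcal S$ be a finite set in which each element has at most $B$ successors under each $u\in\mathcal U$, depending measurably on $u$. Suppose some elements are marked, and each marked element has a successor only for $u$ in a set of volume at most $\theta\in(0,1]$. Call $\xi_0,\dots,\xi_R$ a *run* on $(u_0,\dots,u_{R-1})$ if each $\xi_{j+1}$ is a successor of $\xi_j$ under $u_j$. The strings admitting a run with at least $b$ marked terms among $\xi_0,\dots,\xi_{R-1}$ have volume at most $|\mathcal S|B^R\theta^b$.

**Lemma 2** (Volume of Blind Strings). Let $b\ge1$ be an integer and $r=b(s+1)$. For all $h\in\mathcal H$ and $\delta,\eta>0$, the $(\delta,\eta)$-blind strings in $\mathcal U^r$ have volume at most
$$\Theta_b(\delta,\eta)=(1+1/\delta)^{2N}(7L)^{2Nr}c^b\big(12crL^{r+1}\delta/\eta\big)^{\alpha b}.$$

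### B. Observer's Structure

Choose $\gamma\in(0,\frac12)$, and set $b=\lceil(2N+D+1)/(\alpha\gamma)\rceil$ and $r=b(s+1)$. For a scale $\epsilon$, let $\mathcal G_\epsilon$ be the set of centers of the $\epsilon$-cubes of $\mathcal Z$, and put
$$\eta=\epsilon^{1-\gamma},\qquad\theta_\epsilon=\Theta_b(5L\epsilon,\eta)\le C\epsilon^{D+1}.\tag{2}$$

For $k\le r$, the observer returns $\mathcal I_k=\mathcal Z$, $\underline h_k=0$ and $\overline h_k=1$. For $k>r$, let $\epsilon_k$ be the smallest scale that is at least $\max(\sigma,1/k)$. The first three steps below are performed for every scale $\epsilon\ge\epsilon_k$. Their dependence on $\epsilon$ and $k$ is suppressed.

***Pooling (PO).*** For $r\le t<k$, the *word* of $t$ is the $\epsilon$-cube of $\mathcal U^r$ containing $(u_{t-r},\dots,u_{t-1})$. Its *label* consists of its word and $[y_{t-r}]_\epsilon,\dots,[y_{t-1}]_\epsilon$. Times with the same label form a *pool*.

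For $r\le j<k$, the *budget* $q_j$ is the largest number of times in $[j,k)$ whose words belong to a set of at most $\theta_\epsilon\epsilon^{-mr}$ words. It is computed by adding the counts of the most frequent words.

***Measurement Update (MU).*** Treat all readings in a pool as if they came from nearly the same state:
$$P_t=\{a\in\mathcal G_\epsilon:\ \|g(a,u_{t'})-y_{t'}\|\le3L\eta\ \text{ for all }t'\text{ in the pool of }t\}.$$
For $r+s\le t<k$, let $X_t$ be the set of endpoints $a_t$ of sequences $a_j\in P_j$, $t-s\le j\le t$, that satisfy the $x$-equation up to an error $2L\epsilon$. If $s=0$, then $X_t=P_t$. These sets are tentative and may miss the true state.

***Model Learning (ML).*** For each $t\in[r+s,k-2]$ with $X_t$ and $X_{t+1}$ nonempty, and each $i\le p$, form Lipschitz bounds of the kind used in [1], [7]:
$$
\begin{aligned}
\overline\psi_{t,i}(\zeta)&=\max_{a\in X_{t+1}}a_{n+i}+L\max_{a\in X_t}\|\zeta-\phi(a,u_t)\|+2L\epsilon,\\
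\underline\psi_{t,i}(\zeta)&=\min_{a\in X_{t+1}}a_{n+i}-L\max_{a\in X_t}\|\zeta-\phi(a,u_t)\|-2L\epsilon.
\end{aligned}
$$
Here $a_{n+i}$ is the $(n+i)$-th coordinate of $a$. Put $Q=(s+2)q_r$. As $t$ varies, let $\overline h^\epsilon_{k,i}(\zeta)$ be the $(Q+1)$-th smallest upper value and $\underline h^\epsilon_{k,i}(\zeta)$ the $(Q+1)$-th largest lower value. Use $+\infty$ and $-\infty$, respectively, if there are too few values. Set
$$\overline h_k=\min\big(\overline h_{k-1},\min_\epsilon\overline h^\epsilon_k\big),\qquad\underline h_k=\max\big(\underline h_{k-1},\max_\epsilon\underline h^\epsilon_k\big).$$

***State Propagation (SP).*** Call a sequence $a_0,\dots,a_k$ in $\mathcal G_{\epsilon_k}$ *admissible* if, for each $t<k$, $\|g(a_t,u_t)-y_t\|\le2L\epsilon_k$ and $a_{t+1}$ lies within $2L\epsilon_k$ of
$$\{f(a_t,u_t)\}\times\big[\underline h_k(\phi(a_t,u_t)),\ \overline h_k(\phi(a_t,u_t))\big].$$
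For each $\epsilon\ge\epsilon_k$ and $j\in[r,k)$, consider the admissible sequences with
$$\#\{t\in[j,k):[a_t]_\epsilon\notin P_t\}\le q_j.\tag{3}$$
Take the smallest interval containing the $\epsilon_k$-cubes of their endpoints. The intersection of these intervals over $(\epsilon,j)$ is $\mathcal I_k$.

### C. Correctness of the Observer

**Theorem 1** (Correctness). The observer is correct for every input sequence. The functions $\Delta^h_k$ are $2L$-Lipschitz and nonincreasing in $k$. Step $k$ takes $O(k^{2N+4})$ arithmetic operations and evaluations of $f$ and $g$.

### D. Observer Convergence

Besides completely equidistributed inputs, we consider the following special case.

**Definition 3** (Random Excitation). The system is *randomly excited* if $h$ is fixed and each $u_t$ is uniform on $\mathcal U$ and independent of the past $\mathcal F_t$, generated by $z_0,\dots,z_t$ and $(u_j,y_j)_{j<t}$.

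Thus the noise may be adversarial and adaptive, but it cannot depend on future inputs. The next lemma reduces model convergence to a count of imprecise sets $P_t$.

**Lemma 3.** Fix $k>r$, a scale $\epsilon\ge\epsilon_k$ and $\beta\ge6L\eta$. Let $\nu$ be the number of $t\in[r,k)$ with $\operatorname{diam}\pi P_t>\beta$. Then $\Delta^h_k\le C\beta$ on each $\epsilon$-cube containing more than $C(\nu+q_r+1)$ of the regressors $\zeta_0,\dots,\zeta_{k-1}$. Moreover,
$$W^h_k\le C\big(\beta+(\nu+\epsilon^{-D}q_r+1)/k\big).$$

Let the *persistently visited region* $\Omega_\infty$ be the set of points all of whose neighborhoods are visited by $\zeta_t$ with positive upper density. The observer does not know this set.

**Theorem 2** (Model Convergence).

(i) If the input is completely equidistributed, then for every $h\in\mathcal H$ and every trajectory,
$$\limsup_{k\to\infty}W^h_k\le\frac{C}{\log(2/\sigma)}.$$
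If $\sigma=0$, then $W^h_k\to0$, and $\underline h_k,\overline h_k\to h$ uniformly on $\Omega_\infty$.

(ii) Suppose the system is randomly excited. Let $M=(m+l)r+D+2$ and $k\ge k_0$, and let $\epsilon$ be the smallest scale that is at least $\max(\sigma,k^{-1/M})$. With probability at least $1-k^{-2}$,
$$W^h_k\le C(\sigma+k^{-1/M})^{1-\gamma},$$
and $\Delta^h_k\le C\epsilon^{1-\gamma}$ on every $\epsilon$-cube containing at least $C\epsilon^{D+1}k$ of the first $k$ regressors.

Certifying the current state also requires excluding trajectories that have just left through an unexplored region.

**Definition 4** (Interior Trajectory). A trajectory is *interior* if the upper density of $\{t:\operatorname{dist}(\zeta_t,\Omega\setminus\Omega_\infty)\le\lambda\}$ tends to zero as $\lambda\to0$.

This holds if $\Omega_\infty=\Omega$. It also holds if the empirical distribution of the regressors converges weakly to a measure that gives no mass to the boundary of its support.

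**Theorem 3** (State Convergence).

(i) If $\sigma=0$, the input is completely equidistributed and the trajectory is interior, then $W^z_k\to0$.

(ii) Suppose the system is randomly excited and $c_1>0$. Almost surely on the event that every $\epsilon$-cube of $\Omega$, at every scale, is visited with lower density at least $c_1\epsilon^D$,
$$\lim_{k\to\infty}\|\Delta^h_k\|_\infty\le C'\sigma^{1-\gamma},\qquad\limsup_{k\to\infty}W^z_k\le C'\sigma^{1-2\gamma},$$
where $C'$ also depends on $c_1$.

### E. Optimal Accuracy

Let $\mathcal C_k$ be the set of all explanations of the data. These are the pairs $(h',z')$ in which $h'\in\mathcal H$, $z'_0,\dots,z'_k$ is a $\sigma$-path of $h'$, and $\|g(z'_t,u_t)-y_t\|\le\sigma$ for $t<k$. The tightest correct observer returns the interval hulls of $z'_k$ and $h'(\zeta)$ over $\mathcal C_k$. Define the covering radius
$$\rho_k=\max_{\zeta\in\Omega}\min_{t<k}\|\zeta-\zeta_t\|.$$

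**Theorem 4** (Comparison with Full State Measurement).

(i) Suppose the system is randomly excited, and let $\kappa>0$. For every $k\ge k_0$, with probability at least $1-k^{-2}$, all $(h',z')\in\mathcal C_k$ satisfy
$$\max\big(\|h'-h\|_\infty,\ \|z'_k-z_k\|\big)\le k^\kappa(\rho_k+\sigma).$$

(ii) If $h$ is $L/2$-Lipschitz with values in $[\frac14,\frac34]^p$ and $w^d\equiv0$, then every correct observer has $\|\Delta^h_k\|_\infty\ge(\rho_k+\sigma)/8$, even if it is given $z_0,\dots,z_k$ exactly.

For example, if $\sigma=0$ and $\rho_k=k^{-1/D+o(1)}$, one sensor attains the full-measurement exponent $1/D$. That exponent does not depend on $l$, $L$ or $\alpha$.

**Remark 2.** Theorem 4 concerns the information in the data, and we do not prove that its rate is attainable in polynomial time. The observer of Section IV-B has the much smaller exponent of Theorem 2(ii), has large constants, and stores the whole record.

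## V. Illustrative Example

Let $n=0$, $p=2$, $m=l=1$, $L=4$, $\sigma=0$, and
$$d_{k+1}=h(d_k),\qquad y_k=d_{1,k}+u_kd_{2,k}.$$
For $e\ne0$, either $|e_2|\ge\|e\|/2$, or $|e_1+ue_2|>\|e\|/2$ for all $u\in[0,1]$. Hence Assumption 2 holds with $\pi=\mathrm{id}$, $s=0$, $c=4$ and $\alpha=1$. If $d_k$ were an arbitrary signal, the entire record would only confine it to a chord of the unit square.

*A chaotic input is learned.* Let $\Lambda(t)=1-|2t-1|$ and $h(d)=(\Lambda(d_1),\Lambda(d_2))$. This map is ergodic for Lebesgue measure, so $\Omega_\infty=\Omega$ for almost every $d_0$. For such $d_0$ and any completely equidistributed input, Theorems 2 and 3 give $\|\Delta^h_k\|_\infty\to0$ and $W^z_k\to0$.

For the next two cases, let $o=(\frac12,\frac12)$, $h\equiv o$ and $d_k\equiv o$.

*Classical persistent excitation is insufficient.* Let $u_{k+1}=\Lambda(u_k)$. For almost every $u_0$, this input is uniformly distributed. Its autocovariance vanishes at every nonzero lag, since $\Lambda(1-t)=\Lambda(t)$, so it is persistently exciting of every order. Nevertheless, $d'_k=o+\frac14(u_k,-1)$ produces the same outputs as $d_k$. It is an orbit of the 2-Lipschitz map
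$$h'(d)=o+\tfrac14\big(\Lambda(\operatorname{sat}(4d_1-2)),\,-1\big),$$
where $\operatorname{sat}$ clips to $[0,1]$. Every correct observer therefore has $\Delta^h_k(o)\ge\frac14$ for all $k$.

*The interior condition cannot be dropped.* Take any input, fix $k$, and put $d'_t=o+2^{t-k-1}(u_t,-1)$ for $t\le k$. The outputs again agree. For $t<t'<k$,
$$\|d'_{t+1}-d'_{t'+1}\|\le2^{t'-k}\le4\|d'_t-d'_{t'}\|.$$
By componentwise Lipschitz extension [23] and clipping, $d'_t\mapsto d'_{t+1}$ extends to a member of $\mathcal H$. So every correct observer has $\Delta^z_k\ge\frac12$ for all $k$, although $h(o)$ is learned exactly whenever the input is completely equidistributed.

## VI. Conclusion

Under a generic probing condition, the assumption that unknown inputs have Lipschitz dynamics removes the need for one sensor per unknown input. With a sufficiently rich known input, a single output gives hard model bounds that converge where the system operates, and convergent mean state widths for interior trajectories, in the absence of noise. Under random excitation, the tightest bounds lose only a subpolynomial factor relative to full state measurement. Whether that accuracy can be reached in polynomial time remains open.

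## Appendix: Proofs

### A. Proof of Proposition 2

Suppose $\|\chi\|_{C^{\mu+1}[0,1]}\le\lambda_1$ and $\max_{0\le i\le\mu}|\chi^{(i)}|\ge\lambda_0>0$ everywhere. Split $[0,1]$ into $\lceil2\lambda_1/\lambda_0\rceil$ equal intervals. On each, some fixed derivative of order at most $\mu$ has modulus at least $\lambda_0/2$. For $\tau<\min(1,\lambda_0/2)$, intervals where this order is zero miss $\{|\chi|\le\tau\}$, and Proposition 1 applies to the others. Enlarging the constant to cover all $\tau$ gives
$$\mathrm{vol}\{|\chi|\le\tau\}\le c(\mu,\lambda_0,\lambda_1)\,\tau^{1/\mu}.\tag{4}$$

(i) We use a dimension count in the manner of [11]. Let $\mathcal J_g=(\partial^i_{u_1}g)_{i=0}^\mu$ and
$$\mathcal T=\{(z,e,t,u):\ z,\,z+te\in\mathcal Z,\ \|e\|=1,\ t\in[0,1],\ u\in\mathcal U\}.$$
This compact set is covered by $O(\delta^{-\mu})$ balls of radius $\delta$ centered in it. The map
$$\Phi_g(z,e,t,u)=\int_0^1D_z\mathcal J_g(z+\tau te,u)\,e\,d\tau\in\mathbb R^{\mu+1}$$
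is Lipschitz on $\mathcal T$, and $\mathcal J_g(z+te,u)-\mathcal J_g(z,u)=t\Phi_g$.

The set of $g$ for which $\Phi_g$ has no zero is open. For such $g$, (4) applies to
$$u_1\mapsto\frac{g(z,u)-g(z',u)}{\|z-z'\|},$$
uniformly in $z\ne z'$ and in the other input coordinates. Fubini's theorem gives Assumption 2(i).

For density, replace $g$ by $g+\sum_{i=0}^\mu u_1^i\langle\vartheta_i,z\rangle$, with $\vartheta$ in the unit ball. This adds $V(u_1)(\langle\vartheta_i,e\rangle)_i$ to $\Phi_g$, where $V$ is triangular with diagonal entries $i!$ and has uniformly bounded inverse. If the perturbed map vanishes in one of the covering balls, it is $O(\delta)$ at the center. This confines $\vartheta$ to a set of volume $O(\delta^{\mu+1})$. Summing over the balls and letting $\delta\to0$ shows that the perturbed map has no zero for almost every $\vartheta$.

(ii) Write $e=z-z'=(e^x,e^d)$. The output difference is a polynomial in $u$ of degree at most $p$ whose largest coefficient has modulus at least $\|e^d\|$. Dividing by that modulus and applying (4) with $\mu=p$ gives Assumption 2(i).

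Under the hypotheses of Assumption 2(ii), both $He^x_j$ and $e^x_{j+1}-Ae^x_j$ are $O(\delta)$ for $j<n$. So $HA^je^x_0=O(\delta)$ for $j<n$. Observability gives $e^x_0=O(\delta)$, and hence $e^x_n=O(\delta)$. ∎

### B. Proof of Lemma 1

Draw the inputs independently and uniformly. Give a run $\xi_0,\dots,\xi_j$ the weight $\theta^{-i}$, where $i$ is the number of marked terms among $\xi_0,\dots,\xi_{j-1}$. Let $Y_j$ be the total weight of the runs on $(u_0,\dots,u_{j-1})$, so $Y_0=|\mathcal S|$.

A run ending at an unmarked element has at most $B$ extensions, each of the same weight. A run ending at a marked element extends with probability at most $\theta$, in at most $B$ ways, each with its weight multiplied by $1/\theta$. Thus $\mathbb EY_{j+1}\le B\,\mathbb EY_j$. On the strings in question $Y_R\ge\theta^{-b}$, and Markov's inequality finishes the proof. ∎

### C. Proof of Lemma 2

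The blind strings form a countable union of compact sets, so they are measurable. Put $\theta=c(12crL^{r+1}\delta/\eta)^\alpha$. The claim is trivial if $\theta\ge1$. Otherwise $\beta=\eta/(2cL^r)$ exceeds $6r\delta$.

Take the two paths of a blind string and put $e_j=z_j-z'_j$. Since $\|e_{j+1}\|\le L\|e_j\|+2\delta$, we have $\eta<L^r(\|e_j\|+2r\delta)$. Hence $\|e_j\|>c\beta$ for every $j$. Split $\{0,\dots,r-1\}$ into $b$ blocks of length $s+1$. By Assumption 2(ii), each block contains an index with $\|\pi e_j\|>\beta$.

Let $\mathcal S=(\delta\mathbb Z^N\cap\mathcal Z)^2$. Declare $(a_+,a'_+)$ a successor of $(a,a')$ under $u$ if all three of
$$\|a_+-F_h(a,u)\|,\qquad\|a'_+-F_h(a',u)\|,\qquad\|g(a,u)-g(a',u)\|$$
are at most $3L\delta$. Then $|\mathcal S|\le(1+1/\delta)^{2N}$, and we may take $B=(7L)^{2N}$. Mark the pairs with $\|\pi a-\pi a'\|>\beta/2$. By Assumption 2(i), a marked pair has successors only on a set of volume at most $c(6L\delta/\beta)^\alpha\le\theta$.

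Rounding the two paths down to the grid gives a run with at least $b$ marked terms. Lemma 1 applies. ∎

### D. Proof of Theorem 1

Fix $k$ and $\epsilon\ge\epsilon_k$, so $\sigma\le\epsilon\le\eta$. Call a word *ambiguous* if all its strings are $(5L\epsilon,\eta)$-blind for the true $h$. Each word has volume $\epsilon^{mr}$, so by Lemma 2 at most $\theta_\epsilon\epsilon^{-mr}$ words are ambiguous.

Let $t,t'$ share a label, and take any string in their word. Under this string, both $z_{t-r},\dots,z_t$ and $z_{t'-r},\dots,z_{t'}$ are $(L\epsilon+\sigma)$-paths. Their noiseless outputs differ by at most $2L\epsilon+2\sigma+\epsilon\le5L\epsilon$. If the word is not ambiguous, it follows that $\|z_t-z_{t'}\|\le\eta$, and so
$$\|g([z_t]_\epsilon,u_{t'})-y_{t'}\|\le L(\eta+\epsilon/2)+\sigma\le3L\eta.$$
Thus $[z_t]_\epsilon\in P_t$ whenever the word of $t$ is not ambiguous. By the definition of the budget,
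$$\#\{t\in[j,k):[z_t]_\epsilon\notin P_t\}\le q_j.\tag{5}$$

The rounded trajectory $[z_t]_\epsilon$ is a $2L\epsilon$-path of $h$. If $[z_j]_\epsilon\in P_j$ for $t-s\le j\le t+1$, then $[z_t]_\epsilon\in X_t$ and $[z_{t+1}]_\epsilon\in X_{t+1}$. Lipschitz continuity then gives $\underline\psi_{t,i}\le h_i\le\overline\psi_{t,i}$. By (5), this fails for at most $Q$ values of $t$. Any $Q+1$ of the bounds therefore include a valid one, which proves $\underline h_k\le h\le\overline h_k$.

Consequently $[z_t]_{\epsilon_k}$ is admissible. Dyadic cubes are nested, so (5) shows that it satisfies (3) for every $(\epsilon,j)$. Hence $z_k\in\mathcal I_k$.

Order statistics of $L$-Lipschitz functions are $L$-Lipschitz, and monotonicity holds by construction.

There are $O(\log k)$ scales, each with at most $k^N$ grid points. The first two steps cost $O(k^{2N+2})$ per scale. Evaluating the model bounds at one point costs $O(k^{N+2}\log k)$, and SP needs at most $k^{N+1}$ such evaluations. For each $(\epsilon,j)$, SP is a dynamic program over time, grid point and violation count, costing $O(k^{2N+2})$. The total is $O(k^{2N+4})$. ∎

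### E. Proof of Lemma 3

Call $t$ *good* if every $j\in[t-s,t+1]$ lies in $[r,k)$ and satisfies $[z_j]_\epsilon\in P_j$ and $\operatorname{diam}\pi P_j\le\beta$. By (5), all but $C(\nu+q_r+1)$ times $t<k$ are good.

Two points of $P_j$ have outputs under $u_j$ within $6L\eta\le\beta$ of each other. For good $t$, Assumption 2(ii) therefore shows that $X_t$ and $X_{t+1}$ have diameter at most $c\beta$. They contain the rounded true states. Hence $\overline\psi_{t,i}$ and $\underline\psi_{t,i}$ are within $C\beta$ of $h_i$ on the $\epsilon$-cube containing $\zeta_t$.

So $\Delta^h_k\le C\beta$ on each cube visited at more than $Q$ good times, which proves the first claim. The remaining cubes account for at most $Q\epsilon^{-D}$ good times. Since $\Delta^h_k\le1$, the second claim follows. ∎

### F. Proof of Theorem 2

(i) Fix a scale $\epsilon\ge\sigma$ and put $\beta=8L\epsilon^{1-2\gamma}$. Equidistribution gives $\limsup_kq_r/k\le\theta_\epsilon$.

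There are finitely many labels, and the finite set $P_t$ attached to a label decreases with $k$. These sets are therefore eventually constant. Call a label *wide* if its final set contains $a,a'$ with $\|\pi a-\pi a'\|>\beta$. We claim that
$$\text{the times with wide labels have upper density at most }C/\log(2/\epsilon).\tag{6}$$
By enlarging $C$, we may assume that $\epsilon$ is small enough that $\theta=c\epsilon^{\alpha\gamma}\le\epsilon^{\alpha\gamma/2}<1$.

At every time $t$ with a given wide label, $\|g(a,u_t)-g(a',u_t)\|\le6L\eta$. So the $\epsilon$-cube of $u_t$ lies in
$$\{u:\|g(a,u)-g(a',u)\|\le8L\eta\},$$
which has volume at most $\theta$ by Assumption 2(i).

Let $\xi_t$ consist of the label of $t$ and $[z_t]_\epsilon$, and let $\mathcal S=\{\xi_t:t\ge r\}$. Declare $\xi'$ a successor of $\xi$ under $u$ if
$$(\xi,[u]_\epsilon,\xi')=(\xi_t,[u_t]_\epsilon,\xi_{t+1})\quad\text{for some }t.$$
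Given $[z_t]_\epsilon$ and $[u_t]_\epsilon$, the pair $(z_{t+1},y_t)$ lies in a set of diameter at most $L\epsilon+2\sigma\le3L\epsilon$. So there are at most $B=(5L)^{N+l}$ successors, a number independent of $\epsilon$. Mark the elements with wide labels, and put $\tau=\log(2B)/\log(1/\theta)$.

By Lemma 1, the strings of length $R$ admitting a run with at least $\tau R$ marked terms have volume at most $|\mathcal S|2^{-R}$. They form a union of $\epsilon$-cubes, so the input visits them with density at most $|\mathcal S|2^{-R}$. Averaging over windows of length $R$ bounds the upper density in (6) by $\tau+|\mathcal S|2^{-R}$. Letting $R\to\infty$ proves (6).

Lemma 3 and (2) now give $\limsup_kW^h_k\le C/\log(2/\epsilon)$. Take $\epsilon<2\sigma$ if $\sigma>0$, and let $\epsilon\to0$ if $\sigma=0$.

The functions $\Delta^h_k$ decrease and are uniformly Lipschitz, so they converge uniformly to a continuous function $\Delta^h_\infty$. If $\sigma=0$, then
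$$\frac1k\sum_{t<k}\Delta^h_\infty(\zeta_t)\to0.\tag{7}$$
Every point where $\Delta^h_\infty>0$ thus has a neighborhood visited with density zero. Hence $\Delta^h_\infty=0$ on $\Omega_\infty$.

(ii) We use the following consequence of successive conditioning. Suppose that $\mathcal F_t$ determines whether a test is made at time $t$, that its outcome is $\mathcal F_{t+1}$-measurable, and that it is passed with conditional probability at most $\theta$. Then
$$\mathbb P(\text{at least }i\text{ tests are made and the first }i\text{ are passed})\le\theta^i.\tag{8}$$

Words at times in one residue class modulo $r$ are independent. The probability that a given word occurs at least $i$ times in a given class is at most $\binom ki\epsilon^{mri}$. This is at most $2^{-i}$ for $i\ge6k\epsilon^{mr}$. There are at most $k$ words, and $k\epsilon^{mr}\ge k^{1/M}$. So, outside probability $k^{-3}$ for large $k$,
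$$q_r\le6r\theta_\epsilon k\le C\epsilon^{D+1}k.$$

Now put $\beta=6L(2c)^{1/\alpha}\eta$. Fix a label and $a,a'\in\mathcal G_\epsilon$ with $\|\pi a-\pi a'\|>\beta$. The label of $t$ is $\mathcal F_t$-measurable. At each time with this label, the test $\|g(a,u_t)-g(a',u_t)\|\le6L\eta$ is passed with conditional probability at most $\frac12$.

There are at most $C\epsilon^{-(m+l)r}\le Ck$ labels and $k^{2N}$ pairs. Apply (8) with $i=\lceil(2N+4)\log_2k\rceil$. Outside probability $Ck^{-3}$, every pool with at least $i$ members has $\operatorname{diam}\pi P_t\le\beta$. Therefore
$$\nu\le C\epsilon^{-(m+l)r}\log k\le Ck^{1-(D+1)/M}\le C\epsilon^{D+1}k.$$
Lemma 3 gives both claims. ∎

### G. Proof of Theorem 3

For a scale $\delta$, call $t$ *$\delta$-blind* if $(u_{t-r},\dots,u_{t-1})$ is $(\delta,\delta^{1-\gamma})$-blind for $h$. All strings in the $\delta$-cube of such a string are $(3L\delta,\delta^{1-\gamma})$-blind. For a completely equidistributed input, Lemma 2 therefore shows that
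$$\text{the }\delta\text{-blind times have upper density at most }C\delta.\tag{9}$$

(i) Fix $\tau>0$ with $3\sqrt\tau\,(r+s)<1$. Choose $\lambda>0$ so that the set in Definition 4 has upper density less than $\tau$. Then choose a scale $\epsilon$, with $\beta=8L\epsilon^{1-2\gamma}$, such that $2c\beta\le\lambda$, $\theta_\epsilon<\tau$, and the bound in (6) is less than $\tau$.

Call $t$ *regular* if $\operatorname{dist}(\zeta_t,\Omega\setminus\Omega_\infty)>\lambda$, its word is not ambiguous, and its label is not wide. The irregular times have upper density at most $3\tau$.

For independent uniform inputs, the probability that some word occurs more than $2T\epsilon^{mr}$ times among $T$ consecutive times tends to zero as $T\to\infty$. Fix a multiple $T$ of $r+s$ for which it is less than $\tau$. This event is a union of $\epsilon$-cubes, so it has density less than $\tau$ along the actual input. Finally, fix a scale $\delta$.

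Consider the times $k$ such that:

- $q_{k-T}\le2\tau T$;
- at most $\sqrt\tau\,T$ times in $[k-T,k)$ are irregular;
- no time in $(k-T,k]$ is $\delta$-blind;
- $\Delta^h_k(\zeta_t)\le\delta$ for all $t\in[k-T,k)$.

These conditions fail with upper densities at most $\tau$, $3\sqrt\tau$, $CT\delta$ and $0$. This follows, respectively, from the choice of $T$, Markov's inequality, (9), and (7) together with uniform convergence.

Take such a $k$ large enough that the sets $P_t$ at scale $\epsilon$ are final and $2L\epsilon_k+\max_{\Omega_\infty}\Delta^h_k\le\delta$. Let $a_0,\dots,a_k$ be admissible and satisfy (3) for $(\epsilon,k-T)$. At most $3\sqrt\tau\,T<T/(r+s)$ times in $[k-T,k)$ are irregular or have $[a_t]_\epsilon\notin P_t$. So some block $[t_1-r-s,t_1)\subset[k-T,k)$ contains no such time.

On this block both $[a_t]_\epsilon$ and $[z_t]_\epsilon$ lie in $P_t$, so $\|\pi a_t-\pi z_t\|\le2\beta$. Assumption 2(ii) gives $\|a_t-z_t\|\le2c\beta\le\lambda$ on $[t_1-r,t_1)$, and hence $\phi(a_t,u_t)\in\Omega_\infty$ there. Thus $a_{t_1-r},\dots,a_{t_1}$ is a $\delta$-path of $h$ whose outputs are within $\delta$ of the true ones. Since $t_1$ is not $\delta$-blind, $\|a_{t_1}-z_{t_1}\|\le\delta^{1-\gamma}$.

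For $t_1\le t<k$, admissibility and the $2L$-Lipschitz continuity of $\Delta^h_k$ give
$$\|a_{t+1}-z_{t+1}\|\le3L\|a_t-z_t\|+2\delta.$$
Therefore
$$\limsup_kW^z_k\le\tau+3\sqrt\tau+CT\delta+2(3L)^T(\delta^{1-\gamma}+2T\delta).$$
Let $\delta\to0$ and then $\tau\to0$.

(ii) The input is almost surely completely equidistributed, and $\Omega_\infty=\Omega$. The case $\sigma=0$ follows from part (i) and Theorem 2(i).

Let $\sigma>0$. By the Borel–Cantelli lemma, the conclusion of Theorem 2(ii) holds for all large $k$, with a fixed $\epsilon<2\sigma$. If $C\epsilon<c_1$, every cube eventually has enough visits, so $\|\Delta^h_k\|_\infty\le C\sigma^{1-\gamma}$. Otherwise both claims hold by enlarging $C'$.

For large $k$, every admissible sequence is then a $\delta$-path of $h$ with outputs within $\delta$ of the true ones, for a scale $\delta\le C'\sigma^{1-\gamma}$. (If the required $\delta$ exceeds 1, the claim is again trivial.) Unless $k$ is $\delta$-blind, $\Delta^z_k\le2\delta^{1-\gamma}+\epsilon_k$. Now use (9) and $(1-\gamma)^2\ge1-2\gamma$. ∎

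### H. Proof of Theorem 4

(i) Fix an integer $J>4/\kappa$. Let $K$ be the power of two with $k^{1/J^2}\le K<2k^{1/J^2}$. We consider the $O(\log k)$ scales $\epsilon\ge\max(\sigma,1/(2k))$.

Choose an integer $b'>(2N+3)J^2/\alpha$ and put $r'=b'(s+1)$. For large $k$, Lemma 2 gives, for each of these scales and each fixed map in $\mathcal H$,
$$\mathrm{vol}\{(11L\epsilon,K\epsilon)\text{-blind strings of length }r'\}\le k^{-3}.\tag{10}$$

For $h'\in\mathcal H$, let $E_\epsilon(h')$ be the number of $\epsilon$-cubes of $\Omega$ at whose center $\|h'-h\|\ge4L\epsilon$.

*Step 1: A model that is wrong on few cubes supports few wrong states.* We show that, outside probability $Ck^{-3}\log k$, all these scales and all $(h',z')\in\mathcal C_k$ satisfy
$$\#\{t\le k:\|z'_t-z_t\|>K^3\epsilon\}\le C\big(1+E_\epsilon(h')\big).\tag{11}$$

Fix $\epsilon$. Encode $h'$ by the values of $(h'-h)/(4L\epsilon)$ at the cube centers, rounded componentwise toward zero. The code is nonzero at exactly $E_\epsilon(h')$ centers. At most $(2k)^{(D+p)E}$ codes are nonzero at exactly $E$ centers. Two maps with the same code differ by at most $9L\epsilon$ everywhere. Choose one representative $\tilde h\in\mathcal H$ for each code that occurs. This choice does not depend on the data.

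Fix $\tilde h$. Let $S_t$ be the set of endpoints of its $11L\epsilon$-paths $a_0,\dots,a_t$ in $\mathcal G_\epsilon$ with
$$\|g(a_j,u_j)-g(z_j,u_j)\|\le3L\epsilon\qquad(j<t).$$
The set $S_t$ is $\mathcal F_t$-measurable, and once empty it stays empty. If $(h',z')\in\mathcal C_k$ and $h'$ has the code of $\tilde h$, then $[z'_t]_\epsilon\in S_t$ for all $t\le k$. We count two types of times in $[r',k]$.

A time has *type 1* if $\operatorname{diam}S_t>K\epsilon$. Its preceding string is then $(11L\epsilon,K\epsilon)$-blind for $\tilde h$. Among any $r'i$ times, some $i$ lie in one residue class modulo $r'$ and so have disjoint preceding strings. By (10), the probability of at least $r'i$ times of type 1 is at most $\binom kik^{-3i}\le k^{-i}$.

A time has *type 2* if $\operatorname{diam}S_t\le K\epsilon$ and some $a\in S_t$ has $\|\pi a-\pi z_t\|>K^2\epsilon$. Take the first such $a$ in a fixed ordering. Then $S_{t+1}\ne\emptyset$ requires
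$$\|g(a,u_t)-g(z_t,u_t)\|\le4LK\epsilon.$$
This has conditional probability at most $c(4L/K)^\alpha\le k^{-\lambda}$ for large $k$, where $\lambda=\alpha/(2J^2)$. By (8), the probability of more than $i$ times of type 2 is at most $k^{-\lambda i}$.

For a code that is nonzero at $E$ centers, take
$$i=(E+1)\lceil(2D+2p+3)/\lambda\rceil.$$
The failure probabilities, summed over all codes and scales, total at most $Ck^{-3}\log k$.

At every time $t\ge r'$ of neither type, $\|\pi z'_t-\pi z_t\|\le2K^2\epsilon$. If this holds at $t-s,\dots,t$, Assumption 2(ii) gives $\|z'_t-z_t\|\le2cK^2\epsilon\le K^3\epsilon$ for large $k$. This proves (11).

*Step 2: Iteration over scales.* Comparing volumes gives $\rho_k\ge\frac12k^{-1/D}$. Let $\delta_0$ be the smallest scale that is at least $\max(\rho_k,\sigma)$, and put $\delta_j=K^{3j}\delta_0$. We claim that (11) implies
$$\|h'-h\|_\infty\le5L\delta_J.\tag{12}$$
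If $\delta_J>1$, this is trivial. Otherwise write $E_j=E_{\delta_j}(h')$ and $e_t=z'_t-z_t$.

Let $j\ge1$. On a cube counted by $E_j$, we have $\|h'-h\|\ge3L\delta_j$ everywhere. If $\zeta_t$, with $t<k$, lies in it, the two $d$-equations give
$$3L\delta_j\le L\|e_t\|+\|e_{t+1}\|+2\sigma.$$
Since $2\sigma<\delta_j$, one of $\|e_t\|$ and $\|e_{t+1}\|$ exceeds $\delta_j=K^3\delta_{j-1}$.

The cube splits into at least $K^{3j}/4$ cubes of side $4\delta_0$. Each contains a regressor, because $\rho_k\le\delta_0$. Applying (11) at scale $\delta_{j-1}$ yields
$$E_j\le CK^{-3j}(1+E_{j-1}).$$
Also $E_0\le\delta_0^{-D}\le2^Dk$. If $E_0,\dots,E_J$ were all positive, we would have
$$1\le E_J\le CK^{-3J(J+1)/2}\,k\le Ck^{-1/2},$$
which is false for large $k$. Hence some $E_j$ is zero. Then $\|h'-h\|_\infty\le5L\delta_j$, proving (12).

*Step 3: The current state.* By (10), outside a further probability $Ck^{-3}\log k$, the last $r'$ inputs are not $(11L\epsilon,K\epsilon)$-blind for $h$ at any of the scales considered. By (12), both $z$ and $z'$ are $6L\delta_J$-paths of $h$, and their noiseless outputs differ by at most $2\sigma$. Hence $\|z'_k-z_k\|\le K\delta_J$. This also holds trivially if $\delta_J>1$.

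Both errors are therefore at most $Ck^{4/J}(\rho_k+\sigma)$. For large $k$ this is at most $k^\kappa(\rho_k+\sigma)$, and the total failure probability is at most $k^{-2}$.

(ii) Add $\frac18\big(\sigma+\min_{t<k}\|\zeta-\zeta_t\|\big)$ to every component of $h(\zeta)$. The resulting map belongs to $\mathcal H$. It produces the same states and outputs when every component of $w^d$ equals $-\sigma/8$. Its distance from $h$ is $(\rho_k+\sigma)/8$, and a correct observer must enclose both maps. ∎
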